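\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\cp}{\stackrel{\PP}{\longrightarrow}}

\title{Why logistic? An elementary proof of a Stein characterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allison, Ebner and Smuts characterised the logistic distribution by a Stein identity for complex exponentials and built a goodness-of-fit test on it. We prove this characterisation from the Weierstrass approximation theorem and bounded convergence, by showing that the identity forces the logistic transform of the variable to have the moments of the uniform law. No Fourier transform is inverted, no differential equation is solved, and the variable need not have a density. We also obtain the limit null distribution and the consistency of the test from one short lemma, after a necessary correction of the condition on the weight function.
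\end{abstract}

\noindent{\small\emph{MSC 2010 subject classifications.} Primary 62E10, Secondary 62G10.\\
\emph{Key words and phrases.} Characterisation; logistic distribution; Stein's method; moment recursion; test of fit.}

\section{Introduction}\label{sec:intro}

The logistic curve entered the literature as the solution of the growth equation of \citet{V}. Read as a distribution function, it has become a standard model for binary responses and for logarithms of lifetimes, see Chapter 23 of \citet{JKB}. The fit of this model can be assessed through the empirical distribution function \citep{St}, through empirical transforms \citep{M}, or through a characterisation by random shifts \citep{NR}.

\citet{AES} constructed a test of the composite hypothesis from a characterisation that belongs to the density approach to Stein's method, for which see \citet{LS}. That characterisation is the theorem on which their paper rests, and our main purpose is to give it a simpler proof. We refer to the preprint version of their paper throughout.

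To fix notation, let $F(x)=1/(1+e^{-x})$, and let $\mathrm{L}(\mu,\sigma)$, $\mu\in\R$, $\sigma>0$, be the law with distribution function $F((x-\mu)/\sigma)$. Verhulst's equation reads $F'=F(1-F)$. We put
\[
\tau(x)=\frac{1-e^{-x}}{1+e^{-x}}=2F(x)-1,\qquad \A f=f'-\tau f,\qquad f_t(x)=e^{itx}.
\]
The next result is Theorem 1.1 of \citet{AES} without the assumption that $X$ has an absolutely continuous density. Their other assumption, $\E|\tau(X)|<\infty$, always holds because $|\tau|<1$.

\begin{theorem}\label{thm:char}
A real random variable $X$ has the law $\mathrm{L}(0,1)$ if, and only if,
\begin{equation}\label{eq:stein}
\E[\A f_t(X)]=0\qquad\text{for all }t\in\R.
\end{equation}
\end{theorem}

\begin{proof}
If $X\sim\mathrm{L}(0,1)$, then $F''=-\tau F'$ gives $\E[\A f_t(X)]=\int_\R (f_tF')'\dd x=0$.

Conversely, assume \eqref{eq:stein}, and let $f=F^k$ for an integer $k\ge0$. By the Weierstrass theorem there are polynomials $P_m$ with $|P_m-f|+|P_m'-f'|\le 1/m$ on $[-m,m]$ (approximate $f'$ and integrate). The function
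\[
q_m(x)=P_m\big(m\sin(x/m)\big)
\]
is a finite linear combination of the $f_t$, so $\E[\A q_m(X)]=0$. Since $m\sin(x/m)$ lies in $[-m,m]$ and tends to $x$, while its derivative $\cos(x/m)$ tends to $1$, we have $q_m\to f$ and $q_m'\to f'$ pointwise. Both sequences are uniformly bounded because $f$ and $f'$ are bounded. Hence $\E[\A f(X)]=0$. Now $F'=F(1-F)$ gives
\[
\A f=(k+1)F^k-(k+2)F^{k+1},
\]
so $(k+1)\E[F(X)^k]$ does not depend on $k$, and therefore equals $1$. Thus $F(X)$ has the moments of the uniform law on $[0,1]$, and by the Weierstrass theorem it is uniform. This means that $X\sim \mathrm{L}(0,1)$.
\end{proof}

The original proof works with the unknown density $p$ of $X$. It moves the derivative in \eqref{eq:stein} onto $p$, uses the injectivity of the Fourier transform to obtain $p'+\tau p=0$, and solves this equation. It also uses the integrability of $p'$, which has to be assumed or derived, since it fails for the Lipschitz density proportional to $\sum_{j\ge1}(1/j-|x-2j|)_+$. None of these steps occurs above, where the unknown law enters only through expectations of bounded continuous functions.

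The greater generality is not new in itself. For a larger class of test functions, \citet[Lemma 3.1]{BE} treat variables without a density by solving the Stein equation. Moreover, the Gaussian-weighted $L^2$-norm of the left side of \eqref{eq:stein} is a kernel Stein discrepancy \citep{WKD}. Theorem \ref{thm:char} can therefore be deduced from the separation theorem in Section 3.2 of \citet{BSGM}, which is proved with Schwartz distributions.

The ingredients of our proof also have precedents. Approximation by trigonometric polynomials of growing period is familiar from textbook proofs that a characteristic function determines its law. Stein characterisations were obtained from moment recursions by \citet[Lemma 5.2]{R} for the exponential law and by \citet[Proposition 3.2]{GMS} for operators with polynomial coefficients. Although $\A$ is not such an operator, the substitution $u=F(x)$ turns it into $g\mapsto u(1-u)g'+(1-2u)g$. This is the uniform case of the beta operator of \citet{Sch}, \citet{GR} and \citet{D}. Our contribution is to combine these observations into a direct proof.

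We now recall the test. Let $X,X_1,X_2,\ldots$ be independent and identically distributed (iid.), and let $\widehat\mu_n$ and $\widehat\sigma_n>0$ be estimators of location and scale that are equivariant under the maps $x\mapsto bx+c$, $b>0$. With $Y_{n,j}=(X_j-\widehat\mu_n)/\widehat\sigma_n$, the hypothesis that $X$ is logistic is rejected when
\[
T_n=n\int_\R\Big|\frac1n\sum_{j=1}^n\A f_t(Y_{n,j})\Big|^2\omega(t)\dd t
\]
is large. The weight function $\omega$ is always taken to be positive, symmetric and integrable.

Section \ref{sec:limit} treats the behaviour of $T_n$ under the hypothesis and under fixed alternatives, and Section \ref{sec:concl} lists two open questions. Appendix \ref{app} examines which further condition on $\omega$ is needed.

\section{Limit null distribution and consistency}\label{sec:limit}

Let $\HH$ be the real Hilbert space $L^2(\R,\omega(t)\dd t)$. Put
\[
g_t(x)=\cos(tx)-\sin(tx),\qquad \kappa(t,x)=\A g_t(x),\qquad h(t,x)=-\partial_x\kappa(t,x).
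\]
Written out, $\kappa$ and $h$ are the functions of the same names in \citet{AES}. We have $\kappa(t,\cdot)=\operatorname{Re}\A f_t-\operatorname{Im}\A f_t$, where the real part is even in $t$ and the imaginary part is odd. Consequently
\[
T_n=\|Z_n\|_\HH^2,\qquad\text{where}\quad Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\kappa(t,Y_{n,j}).
\]
The letter $C$ denotes constants that do not depend on $n$, $t$ or $x$. Since $\tau$, $\tau'$ and $\tau''$ are bounded,
\begin{equation}\label{eq:bound}
|\partial_x^k\kappa(t,x)|\le C(1+|t|)^{k+1},\qquad k=0,1,2.
\end{equation}
The following form of dominated convergence allows us to work at one value of $t$ at a time.

\begin{lemma}\label{lem:dom}
Let $R_n$ be jointly measurable processes with $R_n(t)\cp0$ for every $t$. Suppose that $|R_n(t)|\le M_n b(t)$ for all $t$, where $b\in\HH$ and $0\le M_n=O_\PP(1)$. Then $\|R_n\|_\HH\cp0$.
\end{lemma}

\begin{proof}
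The variable $R_n(t)/(1+M_n)$ is bounded by $|b(t)|$ and tends to $0$ in probability, hence in mean square. Fubini's theorem and dominated convergence give $\E\|R_n/(1+M_n)\|_\HH^2\to0$, and $1+M_n=O_\PP(1)$.
\end{proof}

Under the hypothesis, equivariance allows us to take $X\sim\mathrm{L}(0,1)$. As in \citet{AES}, we suppose that
\begin{equation}\label{eq:lin}
\sqrt n\,\widehat\mu_n=S_{n,1}+o_\PP(1),\qquad \sqrt n\,(\widehat\sigma_n-1)=S_{n,2}+o_\PP(1),\qquad S_{n,l}=\frac1{\sqrt n}\sum_{j=1}^n\psi_l(X_j),
\end{equation}
where $\psi_1(X)$ and $\psi_2(X)$ are centred and square integrable. Define
\[
a_1(t)=\E[h(t,X)],\qquad a_2(t)=\E[Xh(t,X)],\qquad \xi(t,x)=\kappa(t,x)+\psi_1(x)a_1(t)+\psi_2(x)a_2(t).
\]

\begin{theorem}\label{thm:null}
Let $X\sim\mathrm{L}(0,1)$, and assume \eqref{eq:lin} and $\int_\R t^4\omega(t)\dd t<\infty$. Then $Z_n\cd Z$ in $\HH$ and $T_n\cd\|Z\|_\HH^2$, where $Z$ is centred Gaussian with covariance kernel $K(s,t)=\E[\xi(s,X)\xi(t,X)]$.
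\end{theorem}

\begin{proof}
We have $X_j-Y_{n,j}=(u_n+v_nX_j)/\sqrt n$, where
\[
u_n=\sqrt n\,\widehat\mu_n/\widehat\sigma_n=S_{n,1}+o_\PP(1),\qquad v_n=\sqrt n\,(\widehat\sigma_n-1)/\widehat\sigma_n=S_{n,2}+o_\PP(1).
\]
In particular $D_n=\sum_j(X_j-Y_{n,j})^2=O_\PP(1)$. Write $Z_n=n^{-1/2}\sum_j\xi(\cdot,X_j)+R_n$, so that
\[
R_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\big[\kappa(t,Y_{n,j})-\kappa(t,X_j)\big]-S_{n,1}a_1(t)-S_{n,2}a_2(t).
\]
By Taylor's formula and \eqref{eq:bound}, the first term on the right is within $C(1+|t|)^3D_n/\sqrt n$ of
\[
\frac{u_n}n\sum_{j=1}^nh(t,X_j)+\frac{v_n}n\sum_{j=1}^nX_jh(t,X_j).
\]
The law of large numbers thus gives $R_n(t)\cp0$ for each $t$. By \eqref{eq:bound} and the Cauchy--Schwarz inequality,
\[
|R_n(t)|\le C\big(D_n^{1/2}+|S_{n,1}|+|S_{n,2}|\big)(1+|t|)^2,
\]
so $\|R_n\|_\HH\cp0$ by Lemma \ref{lem:dom}. The $\xi(\cdot,X_j)$ are iid.\ centred elements of a separable Hilbert space with $\E\|\xi(\cdot,X)\|_\HH^2<\infty$. Normalised sums of such elements converge in distribution to the centred Gaussian element with the same covariance \citep[Section 1.8]{VW}. Slutsky's lemma and the continuity of the norm finish the proof.
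\end{proof}

Multiplying out $K$ gives the kernel in Theorem 2.1 of \citet{AES}. The linearisation is the one they use. Carrying it out at fixed $t$ saves their first auxiliary process and the law of large numbers in $\HH$.

Their statement asks only that $\omega$ be integrable. In that generality it is false, even if $\omega$ has a finite second moment (Appendix \ref{app:counter}). Their proof implicitly uses the fourth moment, because it treats $h(\cdot,X_j)$ as an element of $\HH$, and
\[
\|h(\cdot,x)\|_\HH^2=\int_\R\big[(t^2+\tau'(x))^2+t^2\tau(x)^2\big]\omega(t)\dd t\ge\int_\R t^4\omega(t)\dd t.
\]
Theorem \ref{thm:null} thus covers every weight to which that proof applies, including their choice $\omega(t)=e^{-at^2}$. Appendix \ref{app:log} shows that $t^4$ can be lowered to $t^2\log(2+|t|)$.

We turn to alternatives under which $(\widehat\mu_n,\widehat\sigma_n)$ converges in probability to a point of $\R\times(0,\infty)$. By equivariance this point may be taken to be $(0,1)$.

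\begin{theorem}\label{thm:cons}
Let $X$ have any law, and assume $(\widehat\mu_n,\widehat\sigma_n)\cp(0,1)$ and $\int_\R t^2\omega(t)\dd t<\infty$. Then
\[
\frac{T_n}n\cp\Delta=\int_\R\big|\E[\A f_t(X)]\big|^2\omega(t)\dd t,
\]
and $\Delta>0$ unless $X\sim\mathrm{L}(0,1)$.
\end{theorem}

\begin{proof}
Let $R_n(t)=n^{-1}\sum_j\kappa(t,Y_{n,j})-\E[\kappa(t,X)]$, so that $|R_n(t)|\le C(1+|t|)$. Fix $\delta>0$. With probability tending to one, $|X_j-Y_{n,j}|\le\delta(1+|X_j|)$ for all $j\le n$. On this event, by \eqref{eq:bound}, replacing each $Y_{n,j}$ by $X_j$ changes $R_n(t)$ by at most
\[
C(1+|t|)^2\,\frac1n\sum_{j=1}^n\min\{1,\delta(1+|X_j|)\}.
\]
The mean of this bound does not depend on $n$ and tends to $0$ with $\delta$. Hence $R_n(t)\cp0$ by the law of large numbers, and Lemma \ref{lem:dom} gives $T_n/n\cp\|\E[\kappa(\cdot,X)]\|_\HH^2=\Delta$. If $\Delta=0$, the continuous function $t\mapsto\E[\A f_t(X)]$ vanishes identically, and Theorem \ref{thm:char} applies.
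\end{proof}

So $T_n\cp\infty$ under each of these alternatives, and the test is consistent whenever the null limit theorem holds. This is Theorem 2.2 of \citet{AES}, in which the term $iX$ should read $it$. Their assumptions that $X$ has a density and a finite variance are not needed.

\section{Conclusion and open questions}\label{sec:concl}

The logistic Stein operator sends each power of $F$ to a combination of two consecutive powers. This fact and polynomial approximation prove the characterisation among all laws on the real line. Both limit theorems for the test then reduce to calculations at a fixed argument $t$.

We leave two questions open. Can quantitative polynomial approximation turn the proof of Theorem \ref{thm:char} into a sharp bound, in terms of $\Delta$, on the Kolmogorov distance to $\mathrm{L}(0,1)$? And can the logarithm in Proposition \ref{prop:log} be replaced by a function of slower growth? By Proposition \ref{prop:counter} it cannot be dropped.

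\appendix
\section{The condition on the weight function}\label{app}

None of the proofs above depends on this appendix. Throughout it, $X\sim\mathrm{L}(0,1)$.

\subsection{Two counterexamples}\label{app:counter}

Let $\varphi_n(t)=n^{-1}\sum_j\exp(itY_{n,j})$. Since $|\tau|<1$,
\begin{equation}\label{eq:lower}
T_n\ge n\int_\R\big(|t\varphi_n(t)|-1\big)_+^2\,\omega(t)\dd t.
\end{equation}
The average of $|\varphi_n|^2$ over $[-r,r]$ has a limit of at least $1/n$ as $r\to\infty$, so $\int_\R|\varphi_n|^2\dd t=\infty$. For the integrable weight $\omega(t)=1/(1+t^2)$ we therefore have $T_n=\infty$ for every sample. A finite second moment makes $T_n$ finite, but does not ensure a limit law.

\begin{proposition}\label{prop:counter}
There are a weight with $\int_\R t^2\omega(t)\dd t<\infty$ and equivariant estimators satisfying \eqref{eq:lin} for which $T_n$ is not bounded in probability.
\end{proposition}

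\begin{proof}
For $n\ge2$, start from the moment estimators, given by $\widetilde\mu_n=n^{-1}\sum_jX_j$ and $\widetilde\sigma_n^2=3\pi^{-2}n^{-1}\sum_j(X_j-\widetilde\mu_n)^2$. They satisfy \eqref{eq:lin} by the delta method. Let $\widetilde\varphi_n$ be the function $\varphi_n$ formed with them. It is a trigonometric polynomial, hence almost periodic, and $\widetilde\varphi_n(0)=1$. Every sufficiently long interval therefore contains a point where $|\widetilde\varphi_n|\ge1/2$. So, almost surely,
\[
\max_{1\le\lambda\le1+1/n}|\widetilde\varphi_n(\lambda t)|\ge\tfrac12
\]
for all large $t$. Choose a non-random $t_n\ge8$ at which this inequality has probability at least $1/2$, and let $\lambda_n$ be the smallest maximiser for $t=t_n$.

Put $\widehat\mu_n=\widetilde\mu_n$ and $\widehat\sigma_n=\widetilde\sigma_n/\lambda_n$. As $\lambda_n$ is affine invariant and $|\lambda_n-1|\le1/n$, these estimators are equivariant and satisfy \eqref{eq:lin}. For them, $\varphi_n(t)=\widetilde\varphi_n(\lambda_nt)$ and $|\varphi_n'|\le(n^{-1}\sum_jY_{n,j}^2)^{1/2}=\lambda_n\pi/\sqrt3<4$. With probability at least $1/2$ we thus have $|\varphi_n(t)|\ge1/4$, and so $|t\varphi_n(t)|-1\ge t/8$, throughout $I_n=[t_n,t_n+1/16]$. The weight
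\[
\omega(t)=e^{-t^2}+\sum_{k\ge1}2^{-k}\,t^{-2}\,\mathbf 1\{|t|\in I_{4^k}\}
\]
has a finite second moment. For $n=4^k$, \eqref{eq:lower} gives $\PP(T_n\ge\sqrt n/1024)\ge1/2$.
\end{proof}

\subsection{A sufficient condition}\label{app:log}

A standard discretisation shows that one further logarithm is enough.

\begin{proposition}\label{prop:log}
Theorem \ref{thm:null} holds with $\int_\R t^2\log(2+|t|)\,\omega(t)\dd t<\infty$ in place of the fourth moment condition.
\end{proposition}

\begin{proof}
Keep the notation of the proof of Theorem \ref{thm:null}, and write $s=1+|t|$. Integration by parts gives $a_1(t)=-\E[\tau(X)\kappa(t,X)]$ and $a_2(t)=\E[(1-X\tau(X))\kappa(t,X)]$. Hence $\E[\xi(t,X)^2]\le Cs^2$, and the central limit theorem still applies. The earlier argument also gives $\int_{-r}^rR_n^2\,\omega\dd t\cp0$ for every $r$.

For $M\ge1$, let $B_n$ be the event that $|u_n|$, $|v_n|$ and $n^{-1}\sum_j|X_j|$ are all at most $M$. Then $\inf_n\PP(B_n)\to1$ as $M\to\infty$. It suffices to show, with constants that may now depend on $M$, that
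\begin{equation}\label{eq:tail}
\E[Z_n(t)^2\,\mathbf 1_{B_n}]\le Cs^2\log(1+s),\qquad t\in\R,\ n\ge4M^2.
\end{equation}
Indeed, the same bound then holds for $R_n$. By Markov's inequality, $\mathbf 1_{B_n}\int_{|t|>r}R_n^2\,\omega\dd t$ then tends to $0$ in probability as $r\to\infty$, uniformly in $n\ge4M^2$, and $\|R_n\|_\HH\cp0$ follows.

Fix $t$ and $n\ge4M^2$. We have $Z_n(t)=V(u_n,v_n)$, where
\[
V(u,v)=\frac1{\sqrt n}\sum_{j=1}^n\kappa\Big(t,X_j-\frac{u+vX_j}{\sqrt n}\Big).
\]
For fixed $(u,v)\in[-M,M]^2$, the second argument of $\kappa$ has the law $\mathrm{L}(-u/\sqrt n,1-v/\sqrt n)$. Its density is within $C/\sqrt n$ of $F'$ in $L^1$, because the derivatives of the $\mathrm{L}(\mu,\sigma)$ density in $\mu$ and $\sigma$ have $L^1$-norms at most $C/\sigma$. Since $\E[\kappa(t,X)]=0$ and $|\kappa|\le Cs$, we get $|\E V(u,v)|\le Cs$.

The inequality of \citet{H} states that $\PP(|\sum_j(\eta_j-\E\eta_j)|>x\sqrt n)\le2\exp(-x^2/(2b^2))$ for $x>0$ and independent $\eta_1,\ldots,\eta_n$ with $|\eta_j|\le b$. It follows that $\E\exp(cV(u,v)^2/s^2)\le2$ for some $c>0$ depending only on $M$. Take a set $G\subset[-M,M]^2$ of at most $Cs^2$ points such that every point of the square is within $1/s$ of $G$. Jensen's inequality gives
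\[
\E\max_GV^2\le c^{-1}s^2\log(2|G|)\le Cs^2\log(1+s).
\]
On $B_n$, the function $V$ has Lipschitz constant at most $Cs^2$ by \eqref{eq:bound}, so $|Z_n(t)|\le\max_G|V|+Cs$. This proves \eqref{eq:tail}.
\end{proof}

\end{document}
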